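# How Much Is a Data-Dependent Objective Worth in Continual Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

The multitask objective is not always the best one for a continual learner, and it has been proposed that learners should measure the drift in their data and adapt their objective to it. We determine how well this can be done on arbitrary streams of smooth convex losses. We compare online agents with gradient descent on the best sequence of replay objectives chosen in hindsight. An agent is scored by its average error on the last $n$ losses, maximized over a set of horizons $1=n_1<\dots<n_k$. Horizon 1 gives the average lifelong error. For **every** set of horizons, the optimal competitive ratio is, up to absolute constants,

$$\sum_{i=1}^k\frac{n_i-n_{i-1}}{n_{i-1}+1},\qquad n_0=0 .$$

The ratio is linear in the lifetime if only lifelong and multitask error are scored, and logarithmic if all time scales are scored. The lower bound holds for agents with unlimited memory and computation, on noiseless linear regression. The upper bound is always attained by an objective that does not depend on the data: replay each example with probability inversely proportional to its age.

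## 1 Introduction

Most continual learning (CL) methods approximate the multitask (MT) objective, the average loss over all tasks seen so far. The paper *Is Multitask Learning All We Need in Continual Learning?* (Anonymous, n.d.) questions this choice. Following Kumar et al. (2023), it scores an agent by its *average lifelong error*, the mean loss on the task at hand. It shows that a single-task (ST) agent beats the MT agent when tasks are long and conflicting, and calls the amount of conflict *instability*. Its authors conclude that the objective should depend on the data, and that optimal behaviour requires assumptions on the stream. Their Selective Replay method switches objectives using advance knowledge of the instability. They leave open how to make such choices online.

This raises a general question: **how close can an online agent come to the best data-dependent objective?** The alternatives are many, since each may reweight past data differently in every round, and every choice affects all later iterates.

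We answer the question up to constant factors (Theorem 5). The answer is governed by the time scales at which retention is tested.

- **If only lifelong error and multitask error count, no online agent comes close.** There are bounded regression streams of length $T$ on which some replay objective has error $O(1/T)$ in both metrics, while the online agent has constant lifelong error. These streams have zero instability, so knowing the instability does not help.
- **If all time scales count, one fixed objective comes close on every stream.** Replay with weights proportional to $1/\text{age}$, which we call *harmonic replay*, is within a factor $O(\log T)$ of the best objective in hindsight. No assumption on the drift is needed.
- **In these two cases and all cases between them, harmonic replay has the optimal ratio.** Adapting the objective online improves the worst-case guarantee by at most a constant factor.

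We also show that harmonic replay dominates the MT agent up to a logarithm, and that uniform replay and sliding windows are polynomially suboptimal.

## 2 Background: From Two Objectives to All of Them

The closest work is Anonymous (n.d.) and Lanzillotta et al. (2026). The latter places the ST and MT objectives in a family of *predictive* objectives, and analyses a window objective that beats both under controlled drift. Demidovich & Richtárik (2026) show that windows attain the minimax error in noisy regression with a drifting coefficient. Klasson et al. (2023) learn replay schedules empirically. Evron et al. (2022; 2025) bound worst-case forgetting for jointly realizable linear tasks. To our knowledge, no earlier result compares an online agent with the best sequence of objectives on each stream.

Online learning offers two nearby guarantees. Dynamic regret bounds allow a moving comparator, but charge for its path length (Zinkevich, 2003; Yang et al., 2016). Han et al. (2013) bound regret against a class of strategies through the sequential complexity of the class. Our bound has neither term. It charges the comparator only for its own errors on past data.

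Several ingredients are borrowed. Sampling by $1/\text{age}$ is known in reinforcement learning: it is implicit in Wang & Ross (2019), and Fan & Ramadge (2021) study its bias and variance. Scoring an iterate on a window of past losses follows Hazan et al. (2017). Our upper bound uses the squared-distance potential for smooth losses (Cesa-Bianchi et al., 1996; Srebro et al., 2010), a proximal term as in implicit updates (Kulis & Bartlett, 2010), and the geometric stopping device of Lei & Jordan (2017). The idea that extra speed can replace clairvoyance is due to Kalyanasundaram & Pruhs (2000).

## 3 Setup: the Forgetting Curve

A *stream* is a sequence of losses $R_1,\dots,R_T$ on $\mathbb R^d$, fixed in advance. We set $R_t=0$ for $t\le0$, and call a zero loss a *blank*. A task of duration $h$ is a run of $h$ rounds.

**Assumption 1.** Each $R_t$ is nonnegative, convex and 1-smooth (its gradient is 1-Lipschitz).

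An *online agent* outputs $\theta_t$ after seeing $R_1,\dots,R_{t-1}$. It may be randomized, and its memory and computation are unrestricted. Each round is thus scored before the update. If $R_t$ is the loss on a fresh batch, $R_t(\theta_t)$ is an unbiased estimate of test error.

**Definition 2 (Errors).** The *forgetting curve* of an agent, its *error at horizon $n$*, and its *area* are

$$E_a(\theta)=\frac1T\sum_{t=1}^T\mathbb E\,R_{t-a}(\theta_t),\qquad \mathsf v_n(\theta)=\frac1n\sum_{a=0}^{n-1}E_a(\theta),\qquad \mathsf A_W(\theta)=\sum_{a=0}^{W-1}\frac{E_a(\theta)}{a+1}.$$

Here $\mathsf v_1$ is the average lifelong error. At the other extreme, $\mathsf v_T$ is the multitask error averaged over the lifetime, with weight $t/T$ on round $t$. The quantity $\mathsf A_W$ is the area under the forgetting curve when the age $a$ is drawn on a logarithmic axis.

**Definition 3 (Replay agents).** A *replay agent with reach $W$* starts at $u_1=0$. It obtains $u_{t+1}$ from $u_t$ by finitely many steps

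$$x\leftarrow x-\nabla Q(x),\qquad Q=\sum_{a<W}w_aR_{t-a},\qquad w_a\ge0,$$

where each $Q$ is 1-smooth. The weights absorb the learning rate. They may depend on private randomness and on **the whole stream, including its future**. Let $w_{t,a}$ be the total weight given to age $a$ in round $t$. The agent has *budget $B$* if $\mathbb E\,w_{t,a}\le B/(a+1)$ for all $t$ and $a$.

Budget 1 already covers every objective whose weights do not increase with age, at any total learning rate up to 1 per round. This includes the MT objective, the ST objective without resets (*fine-tuning*), windows, experience replay, and arbitrary switching among them (Appendix B).

**Definition 4 (Competitive ratio).** A *benchmark* is a set of integer horizons $\mathcal N=\{1=n_1<\dots<n_k=W\}$, with score $\mathsf v_{\mathcal N}=\max_{n\in\mathcal N}\mathsf v_n$. An online agent is *$\rho$-competitive* if

$$\mathsf v_{\mathcal N}(\theta)\le\rho\,\mathsf v_{\mathcal N}(u)$$

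in every dimension, on every stream of length $T$, for every replay agent $u$ with reach $W$ and budget $B$. We write $\rho^\star$ for the infimum of such $\rho$ over online agents.

Data older than $W$ is neither tested nor replayed. Taking $W=T$ removes this restriction.

## 4 A fixed objective is optimal

### 4.1 The gap sum and the optimal ratio

Define the *gap sum* of a benchmark by

$$G(\mathcal N)=\sum_{i=1}^k\frac{n_i-n_{i-1}}{n_{i-1}+1},\qquad n_0=0.$$

**Theorem 5 (Main result).** *There is an absolute constant $c>0$ such that, for every benchmark $\mathcal N$, every $B\ge1$ and every $T\ge\max(W,2)$,*

$$c\,B\,G(\mathcal N)\;\le\;\rho^\star\;\le\;20\,B\,G(\mathcal N).$$

*The upper bound is attained by harmonic replay, which depends on $\mathcal N$ only through $W$.*

For $B=1$ and $W=T$ this gives the following ratios.

| Horizons scored | Optimal ratio |
|---|---|
| $1$ and $T$ (lifelong and multitask error) | $\Theta(T)$ |
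| $1,r,r^2,\dots,r^q=T$, for an integer $r\ge2$ | $\Theta(q\,T^{1/q})$ |
| all of $1,\dots,T$ | $\Theta(\log T)$ |

Theorem 5 follows from Theorems 6 and 7 below. Proofs are in Appendix A.

### 4.2 Harmonic replay with convex losses

Let $H_n=\sum_{i\le n}1/i$, $H=H_W$ and $m=20BH$. The harmonic objective is

$$\Omega_t=\sum_{a<W}\frac{R_{t-a}}{a+1}.$$

*Harmonic replay* (HR) starts at $\theta_1=0$. In round $t$ it sets $x=\theta_t$ and repeats two steps:

1. With probability $1/(m+1)$, stop and set $\theta_{t+1}=x$.
2. Draw an age $a<W$ with probability $\frac1{(a+1)H}$, and update $x\leftarrow x-\frac14\nabla R_{t-a}(x)-\frac1m(x-\theta_t)$.

It uses $m=O(B\log 2W)$ gradients of individual losses per round, in expectation.

**Theorem 6 (Area bound).** *Let $B\ge1$. On every stream, for every replay agent $u$ with reach $W$ and budget $B$,*

$$\max_{n\le W}\mathsf v_n(\mathrm{HR})\le20B\,\mathsf A_W(u).$$

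*Moreover, $\mathsf A_W(u)\le G(\mathcal N)\,\mathsf v_{\mathcal N}(u)$ for every benchmark with largest horizon $W$.*

So a replay objective can have much lower lifelong error than HR only if its error on older data is much higher than its error on current data.

The proof rests on one observation. A replay step can carry $u$ away from HR only if HR has high loss on the data being replayed. The harmonic weights, multiplied by $B$, dominate every admissible choice of weights. Hence HR is training on the same data, and it closes the distance faster than $u$ opens it.

**A note on small learning rates.** A multiplicative guarantee is most useful when its constant is near one. This happens for the area when the comparator's steps are small.

**Proposition 6′.** *Suppose $0<BH<1/16$. Let $\theta$ start at $0$ and take one step per round, $\theta_{t+1}=\theta_t-2\sqrt{BH}\,\nabla R_{t-a}(\theta_t)$, with $a$ drawn as above. Then every replay agent $u$ with reach $W$ and budget $B$ satisfies*

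$$\mathsf A_W(\theta)\le\frac{\mathsf A_W(u)}{1-4\sqrt{BH}}.$$

### 4.3 No online agent does better

A *realizable regression stream* has $R_t(x)=\frac12\langle z_t,x-\theta^\star\rangle^2$, with $\|z_t\|\le1$ and one common solution $\theta^\star$. Its instability is zero, because every multitask minimizer solves every task included in the objective.

**Theorem 7 (Lower bound).** *Under the conditions of Theorem 5, for every online agent $\theta$ there are a realizable regression stream and a deterministic replay agent $u$, with reach $W$ and budget $B$, such that*

$$\mathsf v_{\mathcal N}(u)\le1\qquad\text{and}\qquad\mathsf v_1(\theta)\ge c\,B\,G(\mathcal N).$$

*For fixed $\mathcal N$ and $B$, the labels $\langle z_t,\theta^\star\rangle$ are bounded independently of $T$.*

The last sentence shows that allowing an additive $o(1)$ term would not change the answer.

The comparator in the proof hides its errors in the gaps of the benchmark. It fits each example exactly on arrival, misfits it at ages that lie between two tested horizons, and then fits it exactly again. While an example is misfit, replaying it moves the agent, and this motion causes later examples to be misfit in turn. The motion sustains itself at no cost in lifelong error. Each move includes a private binary choice, which an online agent has to guess.

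### 4.4 Illustration on a simple setting

The logarithm is needed even to compete with only fine-tuning and the MT agent, both with $h=1$ and learning rate 1. Let $T\ge100$, so that $H_T>5$. Take $R_1(x)=(x-1)^2/(2H_T)$, then blanks, and finally $R_T(x)=\frac12(x-y)^2$.

At round $T$, fine-tuning is at $1/H_T<0.2$. The MT agent is at

$$1-\prod_{t<T}\Big(1-\frac1{tH_T}\Big)\ge1-e^{-H_{T-1}/H_T}>0.6.$$

Let $y$ be one of these two positions, chosen by a fair coin. The matching agent has $T\mathsf v_n\le1/(2H_T)$ for all $n$. Any online agent loses at least $\frac12(0.2)^2$ in expectation in the last round. Its ratio is therefore at least $H_T/25$.

## 5 Consequences for the choice of objective

### 5.1 Multitask versus harmonic replay

Against the MT agent, the comparator need not be charged for old data at all. Suppose the stream has $K$ tasks, each repeating one loss for $h$ rounds. The MT agent takes one gradient step per round on the average of the task losses seen so far, with learning rate $\eta\le1$. Let $\mathsf z$ be its mean loss in the first round of a task. For $h=1$, this is its average lifelong error.

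**Proposition 8.** *Take $B=1$ and $W=T$. On every such stream, $\mathsf v_n(\mathrm{HR})\le28H_T\,\mathsf z$ for all $n\le T$. Conversely, there are streams with $h=1$ on which $\mathsf v_1(\mathrm{MT})\ge\Omega(\sqrt T)\max_n\mathsf v_n(\mathrm{HR})$.*

### 5.2 Which fixed objectives work

Call an agent *oblivious* if it starts at $0$ and its steps have the form

$$x\leftarrow x-\sum_aw_a\nabla R_{t-a}(x)-\alpha(x-\theta_t),$$

with nonnegative coefficients summing to at most 1. The coefficients and the number of steps must be drawn independently of the stream. HR is oblivious.

**Theorem 9 (Every time scale must be replayed).** *Suppose an oblivious agent is $\rho$-competitive, with $\rho\ge1$, for $\mathcal N=\{1,\dots,W\}$, $B=1$ and $T\ge W$. Let $p_a$ bound its expected total weight on age $a$ in each round $t>T/2$. Then for every integer $b$ with $300\rho^2\le b\le W/8$,*

$$\sum_{a=b}^{4b-1}p_a\ge\frac1{1200\rho^2}.$$

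If $p$ is nonincreasing with total mass $r$, then $1/(3600\rho^2b)\le p_b\le r/b$ in this range. So when $\rho$ and $r$ are polylogarithmic, the profile must be $1/\text{age}$ up to polylogarithmic factors.

Now take $W=T$, $h=1$ and total learning rate $r\ge1$ per round. The MT objective, its mixtures with the current loss, and windows longer than $T/8$ have $p_a=O(r/T)$ for $a\ge1$. Shorter windows have $p_a=0$ for $a\ge\lfloor T/8\rfloor$. In each case Theorem 9 gives $\rho=\Omega((T/r)^{1/4})$.

### 5.3 A data-dependent reach for replay

A designer who cares only about lifelong error may not know which $W$ to use. This one number can be learned online. Run $J=1+\lceil\log_2T\rceil$ copies of HR, with $W=1,2,4,\dots$, and average their parameters using Hedge (Freund & Schapire, 1997).

**Corollary 10.** *Suppose the current losses of these copies never exceed a known $D$. For each of these $W$, and every replay agent $u$ with reach $W$ and budget $B\ge1$, the combined agent satisfies*

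$$\mathsf v_1\le32B\,\mathsf A_W(u)+\frac{2D\ln J}{T}.$$

Since $\mathsf A_1=\mathsf v_1$, this agent stays within a constant factor of fine-tuning, up to the additive term, however unstable the stream is.

## 6 Discussion and Conclusion

Anonymous (n.d.) argue that a continual learner cannot behave optimally without assumptions on its stream. When only lifelong and multitask error are scored, our lower bound proves a strong form of this claim. It also shows that estimating instability does not remove the obstacle. When intermediate time scales are scored as well, the claim fails up to a logarithmic factor, because one objective serves all convex streams.

The results also bear on evaluation. A benchmark that reports only current and overall performance cannot see temporary forgetting, and a schedule tuned in hindsight can exploit this by a factor of order $T$. Scoring $O(\log T)$ geometrically spaced horizons reduces that factor to $O(\log T)$.

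## References

Anonymous. Is multitask learning all we need in continual learning? Manuscript under double-blind review, n.d.

N. Cesa-Bianchi, P. Long, M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*, 1996.

Y. Demidovich, P. Richtárik. Drift, computation, and prediction: Toward an optimization foundation for continual learning. arXiv:2612.43520, 2026.

I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.

I. Evron, R. Levinstein, M. Schliserman, U. Sherman, T. Koren, D. Soudry, N. Srebro. From continual learning to SGD and back: Better rates for continual linear models. arXiv:2504.04579, 2025.

T.-H. Fan, P. Ramadge. Explaining off-policy actor-critic from a bias-variance perspective. arXiv:2110.02421, 2021.

Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

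W. Han, A. Rakhlin, K. Sridharan. Competing with strategies. *COLT*, 2013.

E. Hazan, K. Singh, C. Zhang. Efficient regret minimization in non-convex games. *ICML*, 2017.

B. Kalyanasundaram, K. Pruhs. Speed is as powerful as clairvoyance. *JACM*, 2000.

M. Klasson, H. Kjellström, C. Zhang. Learn the time to learn: Replay scheduling in continual learning. *TMLR*, 2023.

B. Kulis, P. Bartlett. Implicit online learning. *ICML*, 2010.

S. Kumar, H. Marklund, A. Rao, Y. Zhu, H. J. Jeon, Y. Liu, B. Van Roy. Continual learning as computationally constrained reinforcement learning. arXiv:2307.04345, 2023.

G. Lanzillotta, M. Samiei, D. Precup, R. Pascanu, C. Vernade. To retain or to adapt? Generalizing continual learning. *TMLR*, 2026. arXiv:2607.05609.

L. Lei, M. Jordan. Less than a single pass: Stochastically controlled stochastic gradient. *AISTATS*, 2017.

N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

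C. Wang, K. Ross. Boosting soft actor-critic: Emphasizing recent experience without forgetting the past. arXiv:1906.04009, 2019.

T. Yang, L. Zhang, R. Jin, J. Yi. Tracking slowly moving clairvoyant: Optimal dynamic regret of online learning with true and noisy gradient. *ICML*, 2016.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

# Appendices

## A Theoretical proofs

Throughout, $C$ denotes an absolute constant that may change from line to line.

### A.1 Standard inequalities

Let $R$ be nonnegative, convex and 1-smooth, and let $\gamma\ge0$. For all $x,y$,

$$\|\nabla R(x)\|^2\le2R(x),\tag{1}$$

$$R(x)\le2R(y)+\|x-y\|^2,\tag{2}$$

$$\|x-\gamma\nabla R(x)-y\|^2\le\|x-y\|^2+2\gamma R(y)-2\gamma(1-\gamma)R(x).\tag{3}$$

Inequality (1) follows from $0\le R(x-\nabla R(x))\le R(x)-\frac12\|\nabla R(x)\|^2$. For (2), apply smoothness at $y$, bound $\langle\nabla R(y),x-y\rangle$ by half the sum of squared norms, and use (1). For (3), expand the square and use convexity and (1).

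### A.2 The upper bound

**Lemma 11 (One round of the comparator).** *Let $u$ be a replay agent with reach $W$ and budget $B$. If $y$ is a square-integrable random vector independent of the randomness of $u$, then*

$$\mathbb E\|u_{t+1}-y\|^2\le\mathbb E\|u_t-y\|^2+2B\,\mathbb E\,\Omega_t(y).$$

*Proof.* Apply (3) with $\gamma=1$ to each objective $Q$ used in round $t$. Summing gives

$$\|u_{t+1}-y\|^2\le\|u_t-y\|^2+2\sum_aw_{t,a}R_{t-a}(y).$$

Take expectations, using independence and the budget. ∎

The case $y=0$ shows that every $u_t$ is square-integrable.

**Lemma 12 (One round of HR).** *Conditionally on $\theta_t$, for every $v$,*

$$\mathbb E\|\theta_{t+1}-v\|^2\le\|\theta_t-v\|^2+5B\,\Omega_t(v)-\tfrac52B\,\mathbb E\,\Omega_t(\theta_{t+1})-\tfrac14\mathbb E\|\theta_{t+1}-\theta_t\|^2.$$

*Proof.* Let $x_0=\theta_t,x_1,\dots$ be the inner iterates, continued forever. Then $\theta_{t+1}=x_I$, where $I$ is independent of the iterates and $\Pr(I=i)=\frac1{m+1}\big(\frac m{m+1}\big)^i$.

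Let $R$ be the loss drawn at step $i$, and put $g=\frac14\nabla R(x_i)+\frac1m(x_i-x_0)$. Convexity and the polarization identity give

$$-2\langle g,x_i-v\rangle\le\tfrac12\big(R(v)-R(x_i)\big)-\tfrac1m\big(\|x_i-x_0\|^2+\|x_i-v\|^2-\|x_0-v\|^2\big).$$

By (1) and $m\ge4$,

$$\|g\|^2\le\tfrac18\|\nabla R(x_i)\|^2+\tfrac2{m^2}\|x_i-x_0\|^2\le\tfrac14R(x_i)+\tfrac1{2m}\|x_i-x_0\|^2.$$

The mean of $R$ is $\Omega_t/H$. So $\phi_i=\mathbb E\|x_i-v\|^2$ satisfies

$$\phi_{i+1}-\phi_i\le\frac{\Omega_t(v)}{2H}-\frac{\mathbb E\,\Omega_t(x_i)}{4H}-\frac{\mathbb E\|x_i-x_0\|^2}{2m}-\frac{\phi_i-\phi_0}{m}.\tag{4}$$

In particular $(\phi_i)$ is bounded, so by (2) all the series below converge absolutely. Since $\Pr(I>i)=m\Pr(I=i)$, we have

$$\mathbb E\phi_I-\phi_0=\sum_i m\Pr(I=i)\,(\phi_{i+1}-\phi_i).$$

Insert (4) and $m=20BH$:

$$2(\mathbb E\phi_I-\phi_0)\le10B\,\Omega_t(v)-5B\,\mathbb E\,\Omega_t(x_I)-\tfrac12\mathbb E\|x_I-x_0\|^2.$$

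Dividing by 2 proves the lemma. ∎

**Proof of Theorem 6.** Run HR and $u$ with independent randomness, and let $\Phi_t=\mathbb E\|\theta_t-u_t\|^2$. Apply Lemma 12 with $v=u_t$, then Lemma 11 with $y=\theta_{t+1}$:

$$\Phi_{t+1}\le\Phi_t+5B\,\mathbb E\,\Omega_t(u_t)-\tfrac14\,\mathbb E\big[2B\,\Omega_t(\theta_{t+1})+\|\theta_{t+1}-\theta_t\|^2\big].$$

For $a<n\le W$ we have $1/n\le1/(a+1)$. Hence (2) gives

$$\frac1n\sum_{a<n}R_{t-a}(\theta_t)\le2\,\Omega_t(\theta_{t+1})+\|\theta_{t+1}-\theta_t\|^2.$$

Use $B\ge1$, sum over $t$, and note that $\sum_t\mathbb E\,\Omega_t(u_t)=T\mathsf A_W(u)$. This yields

$$\mathsf v_n(\mathrm{HR})\le20B\,\mathsf A_W(u)+4\Phi_1/T.$$

As $\Phi_1=0$, the first claim follows.

For the second claim, let $\beta_i=1/(n_{i-1}+1)$ for $i\le k$, and $\beta_{k+1}=0$. Put $\Sigma_i=\sum_{a<n_i}E_a(u)$, so that $\Sigma_i\le n_i\mathsf v_{\mathcal N}(u)$. The $\beta_i$ decrease, and summation by parts gives

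$$\mathsf A_W(u)\le\sum_i\beta_i(\Sigma_i-\Sigma_{i-1})=\sum_i(\beta_i-\beta_{i+1})\Sigma_i\le\mathsf v_{\mathcal N}(u)\sum_i\beta_i(n_i-n_{i-1}).$$

The last sum is $G(\mathcal N)$. ∎

The same argument applies to a constant comparator $u_t\equiv v$, for which $\Phi_1=\|v\|^2$. It gives, for $n\le W$,

$$T\,\mathsf v_n(\mathrm{HR})\le20BH\sum_tR_t(v)+4\|v\|^2.\tag{5}$$

**Proof of Proposition 6′.** Let $\gamma=2\sqrt{BH}<1/2$. By (2) and (1),

$$\mathbb E\,\Omega_t(\theta_{t+1})\le2\,\mathbb E\,\Omega_t(\theta_t)+H\,\mathbb E\|\theta_{t+1}-\theta_t\|^2\le4\,\mathbb E\,\Omega_t(\theta_t).$$

Combining (3) with Lemma 11,

$$\Phi_{t+1}\le\Phi_t+\frac{2\gamma}H\,\mathbb E\Big[\Omega_t(u_t)-\Big(1-\gamma-\frac{4BH}\gamma\Big)\Omega_t(\theta_t)\Big].$$

Sum over $t$ and use $4BH/\gamma=\gamma$. ∎

### A.3 Hiding errors at one time scale

**Lemma 13.** *Let $L\ge800$ and $S\ge1$ be integers, and let $B\ge1$. There is a random realizable regression stream of length $4LS$, with labels bounded by $C$, and for each outcome a deterministic replay agent $u$ with reach $20L$ and budget $B$, such that:*

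*(i) every online agent has $\mathbb E\sum_tR_t(\theta_t)\ge S/160$;*

*(ii) if $u$ is held fixed after the stream ends, then for every $n\ge1$,*

$$\frac1n\sum_{s=1}^{4LS}\sum_{a<n}R_s(u_{s+a})\le\frac CB\Big(1+\mathbf 1[n>L]\,\frac{SL}n\Big).$$

*Proof.* **Step 1: directions.** Split a Euclidean space into three-dimensional blocks, numbered $0,1,2,\dots$. Let $b_i$ equal

$$\tfrac1{\sqrt{30}}\big(\cos\tfrac{\pi i}3,\ \sin\tfrac{\pi i}3,\ \tfrac15\big)$$

on each of the blocks $i,\dots,i+29$, and zero elsewhere. Then

$$\langle b_i,b_{i+l}\rangle=c_l:=\Big(1-\frac{|l|}{30}\Big)_+\Big(\cos\frac{\pi l}3+\frac1{25}\Big).$$

We need three exact values:

$$c_0=1.04,\qquad\sum_{l=1}^4c_l=-1.17,\qquad\sum_{l\ge0}c_l=1.12.\tag{6}$$

The second equals $(29\cdot54-28\cdot46-27\cdot96-26\cdot46)/3000$. For the third, the Fejér identity gives

$$\sum_{l\in\mathbb Z}\Big(1-\frac{|l|}{30}\Big)_+\cos\frac{\pi l}3=\frac1{30}\Big|\sum_{q=0}^{29}e^{\mathrm i\pi q/3}\Big|^2=0.$$

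Hence $\sum_{l\in\mathbb Z}c_l=30/25=1.2$, and $\sum_{l\ge0}c_l=(1.2+1.04)/2$.

**Step 2: the path.** Let $f_i,g_i$ ($i\ge-5$) be further orthonormal vectors, orthogonal to all the blocks. Only finitely many coordinates will be used. Draw independent uniform signs $\sigma_0,\dots,\sigma_{S-1}$, and set all other $\sigma_i$ to $+1$. With $\varepsilon^2=1/40$, define for $i\ge0$

$$z_i^\pm=b_i\pm\varepsilon f_i+\varepsilon\sigma_{i-5}(g_{i-5}-f_{i-5}),\qquad x_0=0,\qquad x_{i+1}=x_i+z_i^{\sigma_i},$$

$$r_i^\pm(x)=1.17-\langle z_i^\pm,x-x_i\rangle.$$

Then $\|z_i^\pm\|^2=1.04+3\varepsilon^2=1.115$, and:

- **(P1)** $r_i^{\sigma_i}(x_i)=1.17$ and $r_i^{\sigma_i}(x_{i+1})=0.055$.
- **(P2)** $r_i^\pm(x_{i-4})=0$ for $i\ge4$.
- **(P3)** $r_i^\pm(x_l)=0$ for $l\ge i+30$.
- **(P4)** $\langle f_i+g_i,x_l\rangle=\varepsilon\sigma_i$ for $l>i$.

Property (P1) is immediate. For (P2), the increments with indices $i-4,\dots,i-1$ have no component along $f_i$, $f_{i-5}$ or $g_{i-5}$. So $\langle z_i^\pm,x_i-x_{i-4}\rangle=-1.17$ by (6).

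For (P3), consider $\langle z_i^\pm,x_l-x_i\rangle$. The blocks contribute $1.12$. The $f_i$ components of increments $i$ and $i+5$ cancel. The vectors $f_{i-5},g_{i-5}$ contribute $2\varepsilon^2=0.05$. The total is $1.17$ for both signs.

For (P4), increment $i$ contributes $\varepsilon\sigma_i$, and increment $i+5$ contributes nothing because $g_i-f_i\perp f_i+g_i$.

**Step 3: the stream.** For $0\le i<S$, define *drivers* and *tests* by

$$P_i^\pm(x)=\frac{r_i^\pm(x)^2}{2B\|z_i^\pm\|^2},\qquad V_i(x)=\tfrac14\big(\langle f_i+g_i,x\rangle-\varepsilon\sigma_i\big)^2.$$

These are regression losses with inputs of norm at most 1. Their labels are bounded, because $z_i^\pm$ is orthogonal to every increment whose index differs from $i$ by 30 or more. By (P3) and (P4), they all vanish at $x_{S+30}$, so the stream will be realizable.

The stream has stages $i=0,\dots,S-1$, each made of four periods of $L$ rounds.

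- Eighty copies each of $P_i^+$ and $P_i^-$ appear in the first period of stage $\max(i-4,0)$. This uses at most $800\le L$ rounds of any period.
- The test $V_i$ appears once, in the fourth period of stage $i$.
- All other rounds are blank.

**Step 4: the comparator.** The agent $u$ moves only in third periods. Suppose it enters stage $i$ at $x_i$. In each round of the third period it takes one step, with weight $\omega B/(20L)$ on each of the 80 copies of $P_i^{\sigma_i}$, where $\omega\in[0,1]$.

These copies have age below $20L$, so the reach and the budget are respected. The objective of the step is $(4\omega/L)$-smooth, hence 1-smooth. Each step moves along $z_i^{\sigma_i}$ and multiplies $r_i^{\sigma_i}$ by $1-4\omega/L$. Since $e^{-4}<0.055/1.17$, we can choose $\omega$ so that

$$(1-4\omega/L)^L=0.055/1.17.$$

By (P1), the agent then travels along the segment from $x_i$ to $x_{i+1}$ and stops exactly at $x_{i+1}$.

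**Step 5: proof of (i).** Before $V_i$ appears, the stream has shown earlier tests and drivers with indices $j\le i+4$. For $j\ge4$, (P2) gives $r_j^\pm(x)=\langle z_j^\pm,x_{j-4}-x\rangle$, which involves only signs with index at most $j-5<i$. For $j<4$, the vector $z_j^\pm$ is deterministic and orthogonal to $f_0,\dots,f_{j-1}$, so $r_j^\pm$ involves no random sign.

The online agent's output in the round of $V_i$ is therefore independent of $\sigma_i$. Its expected loss in that round is at least $\varepsilon^2/4=1/160$.

**Step 6: proof of (ii).** By (P4), $u$ has zero loss on each test from its arrival onward. From the arrival of a driver onward, (P3) gives $|r_i^\pm(u_t)|\le1.17+30\cdot1.115$. So its loss is at most $C/B$.

At most $C$ driver copies have $i<4$ or $i>S-30$. Together they contribute at most $C/B$ to the left side of (ii).

Every other driver copy arrives while $u$ is at $x_{i-4}$, where $u$ stays for at least $L$ more rounds. By (P2), the copy contributes nothing if $n\le L$. By (P3), its loss is nonzero during at most 34 stages, that is, $136L$ rounds. It therefore contributes at most $CL/(Bn)$. There are at most $160S$ such copies. ∎

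Take $B=1$, $L=800$ and $S=\lfloor T/3200\rfloor$, and pad with blanks. This gives the example in the introduction: $\mathsf v_1(u)$ and $\mathsf v_T(u)$ are $O(1/T)$, while $\mathsf v_1(\theta)=\Omega(1)$.

### A.4 Combining the time scales

**Proof of Theorem 7.** Multiplying all labels by $\lambda$ multiplies the comparator's path by $\lambda$ and its losses by $\lambda^2$. The lower bounds for online agents also scale by $\lambda^2$. It therefore suffices to find a random stream with $\mathsf v_{\mathcal N}(u)\le C/B$ for every outcome and $\mathbb E\,\mathsf v_1(\theta)\ge G/C$ for every online agent, where $G=G(\mathcal N)$. We then rescale and fix the worst outcome for the given agent. Let $\delta=10^{-9}$.

**Case 1: $G\le2+4/\delta$.** Repeat the following pair of rounds $\lfloor T/2\rfloor$ times, each time on two new coordinates $(x,y)$ and with a new uniform bit $\sigma\in\{0,1\}$:

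$$\frac{(x-1)^2}{2B},\qquad\text{then}\qquad\frac{(x+y-\sigma)^2}4.$$

Add a blank if $T$ is odd. The stream is realizable. The comparator gives weight $\sigma B$ to the first loss on arrival, which moves it to $(\sigma,0)$. Thus $\mathsf v_n(u)\le1/(4B)$ for all $n$. An online agent loses at least $1/16$ in expectation on each second loss. Hence $\mathbb E\,\mathsf v_1(\theta)\ge1/48\ge G/C$.

**Case 2: $G>2+4/\delta$.** Let $\mathcal J$ be the set of $j\ge0$ such that $2^j\le\delta W$ and $(2^{j-1},2^j]$ contains a horizon. For $j\in\mathcal J$, let $N_j$ be the smallest horizon above $2^j$.

If $j<j'$ are consecutive in $\mathcal J$, then $N_j\le2^{j'}$. In each of the following sums, bound the last term by itself and the others by a geometric series:

$$\sum_{j\in\mathcal J:\ 2^j<n}N_j\le3n\quad(n\in\mathcal N),\qquad\sum_{j\in\mathcal J}\sqrt{N_j}\le5\sqrt W.\tag{7}$$

Put $\Gamma=\sum_{j\in\mathcal J}N_j/2^j$. The first term of $G$ is 1. For $j\in\mathcal J$, the terms with $n_{i-1}\in(2^{j-1},2^j]$ sum to at most $2N_j/2^j$. All remaining terms have $n_{i-1}>\delta W/2$, and sum to at most $2/\delta$. Thus $G\le1+2/\delta+2\Gamma$, which gives $\Gamma\ge G/4$.

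For $j\in\mathcal J$ set

$$L_j=800\cdot2^j,\qquad S_j=\Big\lfloor\frac{T\sqrt{N_j/W}}{20L_j}\Big\rfloor,\qquad\lambda_j^2=\frac{TN_j}{2^jS_j}.$$

Since $T\ge W$ and $2^j\le\delta W$, we have $T\sqrt{N_j/W}\ge\sqrt{2^jW}\ge20L_j$. So $S_j\ge1$ and $20L_j\le W$. By (7), $\sum_j4L_jS_j\le T$.

Concatenate the streams of Lemma 13 with parameters $(L_j,S_j)$, using independent signs and orthogonal coordinates. Multiply the labels of part $j$ by $\lambda_j$, and pad with blanks to length $T$. The result is realizable. The comparator follows Lemma 13 in each part, so it has reach $W$ and budget $B$.

By Lemma 13(i), applied conditionally on the earlier parts,

$$\mathbb E\,\mathsf v_1(\theta)\ge\frac1T\sum_j\frac{\lambda_j^2S_j}{160}=\frac\Gamma{160}\ge\frac G{640}.$$

By Lemma 13(ii), for $n\in\mathcal N$,

$$\mathsf v_n(u)\le\frac CB\Big(\sum_j\frac{N_j}{2^jS_j}+\frac1n\sum_{j:\ L_j<n}N_j\Big).$$

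As $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we have $N_j/(2^jS_j)\le C\sqrt{N_jW}/T$. Both terms in the parentheses are thus at most $C$, by (7) and $T\ge W$. The same estimate gives $\lambda_j^2\le CW$, so the labels are bounded independently of $T$. ∎

### A.5 Proofs for Section 5

**Proof of Proposition 8.** Let $u$ be the MT agent, $\kappa_t$ the index of the task in round $t$, and $F_\kappa$ the sum of the first $\kappa$ task losses. Since $F_\kappa/\kappa$ is 1-smooth and $\eta\le1$,

$$F_{\kappa_t}(u_{t+1})\le F_{\kappa_t}(u_t)-\tfrac{\kappa_t}2\|u_{t+1}-u_t\|^2.$$

When a task begins, the value of $F$ increases by the loss of that task in its first round. Summing over all rounds,

$$F_K(u_{T+1})+\tfrac12\sum_t\kappa_t\|u_{t+1}-u_t\|^2\le K\mathsf z.$$

So $v=u_{T+1}$ satisfies $\sum_tR_t(v)=hF_K(v)\le T\mathsf z$. By Cauchy–Schwarz,

$$\|v\|^2\le\Big(\sum_t\frac1{\kappa_t}\Big)\cdot2K\mathsf z=2H_KT\mathsf z.$$

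Inequality (5) now gives the first claim.

For the converse, let $T$ be even. Take $T/2$ blanks followed by $T/2$ copies of $\frac12(x-1)^2$. By (5) with $v=1$, $T\mathsf v_n(\mathrm{HR})\le4$. When the $j$-th copy arrives, the MT agent is at a point at most $\sum_{i<j}2i/T\le j^2/T$. It therefore loses at least $1/8$ on each of the first $\lfloor\sqrt{T/2}\rfloor$ copies. ∎

**Proof of Theorem 9.** Suppose the sum is below $1/(1200\rho^2)$. Let $q=\lceil16\rho\rceil$ and $\ell=\lfloor300\rho^2\rfloor$. Then $q,\ell\le b$ and $\ell>16\rho q$.

Consider the one-dimensional stream that is blank except for its ending:

$$\ell\text{ copies of }\tfrac12x^2,\quad b\text{ blanks},\quad q\text{ copies of }\tfrac12(x-1)^2,\quad b\text{ blanks}.$$

The ending has length at most $4b\le T/2$. Let $\theta$ be the agent's path on this stream. Let $\theta'$ be its path, with the same coefficients, when the copies of $\frac12x^2$ are replaced by blanks. Every step is a convex combination, so both paths stay in $[0,1]$, and $\theta'_t$ is nondecreasing in $t$.

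On the second stream, fine-tuning with learning rate 1 has $T\mathsf v_{\mathcal N}=1/2$. So the agent's expected total loss on the $q$ copies is at most $\rho/2$. By monotonicity, each of the last $b$ rounds has $\mathbb E(1-\theta_t')^2\le\rho/q\le1/16$, and hence $\mathbb E\,\theta_t'\ge3/4$.

Both paths are at 0 until the $q$ copies begin. From then on, induction over the steps shows that $\theta'-\theta$ is at most the cumulative weight given to the copies of $\frac12x^2$. During this time those copies have ages in $[b,4b)$. The expected cumulative weight is thus at most $\ell/(1200\rho^2)\le1/4$.

It follows that $\mathbb E\,\theta_t\ge1/2$ in each of the last $b$ rounds, and so

$$T\mathsf v_{4b}(\theta)\ge\frac1{4b}\cdot b\cdot\ell\cdot\frac18=\frac\ell{32}.$$

The replay agent that stays at 0 has $T\mathsf v_{\mathcal N}\le q/2$. Competitiveness gives $\ell\le16\rho q$, a contradiction. ∎

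**Proof of Corollary 10.** For $J$ experts with losses in $[0,D]$, Hedge with parameter $1/e$ has total mixture loss at most $\frac e{e-1}(L^\star+D\ln J)$, where $L^\star$ is the total loss of the best expert (Freund & Schapire, 1997, Theorem 2). By convexity, the averaged parameter has no larger loss than the mixture. Take expectations and apply Theorem 6 to the copy with reach $W$. ∎

## B Review of continual learning algorithms covered by Definition 3

Suppose the expected weights in a round are nonincreasing in age and sum to at most $B$. Then $(a+1)\,\mathbb E\,w_{t,a}\le B$, which is the budget condition. A step whose weights sum to at most 1 automatically has a 1-smooth objective.

**Multitask and single-task objectives.** In round $j$ of task $\kappa$, the MT agent puts weight $\eta/(\kappa j)$ on each round of the current task and $\eta/(\kappa h)$ on each earlier round. These weights are nonincreasing in age. The same holds for fine-tuning, windows and exponential discounting.

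**Replay methods.** Experience replay that splits each batch between the current task and a uniform sample of past rounds has nonincreasing expected weights. This remains true for a small uniformly sampled buffer, because the budget constrains only expectations. Selective Replay switches between two such objectives. Dropping or down-weighting examples by any rule preserves the budget. Oversampling by a factor of at most $r$, or taking $r$ such steps per round, multiplies it by at most $r$.

## C Limitations

The upper bounds require smooth convex losses and a stream that does not react to the agent. The comparators vary the objective of gradient descent, so parameter resets, momentum and preconditioning are not covered. Errors at positive ages are measured on the losses already observed.

HR stores the last $W$ losses and uses logarithmically more gradients than one-sample replay. The lower bound uses a dimension that grows with $T$, and its constant is very small and not optimized. Finally, Theorem 5 concerns the worst-case ratio. An adaptive objective may still improve on HR for particular families of streams.
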